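# Tight Refinement Bounds for Near-optimal Planning with Admissible Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Vega-Brown and Roy showed that search with an admissible angelic abstraction returns a plan within a factor $w$ of optimal in finite time, provided a plan exists. For finite abstractions, we replace finite time by a sharp bound on the number of refinements. Let $K$ be the size of the smallest certificate, a collection of refinements chosen in hindsight that settles every abstract plan whose lower bound is at most the optimal cost. In a hierarchy of rank $r$ and arity $k$, our algorithm returns a $w$-optimal plan, or proves that no plan exists, after at most $\sum_{i=1}^r\binom Ki(k-1)^{i-1}$ refinements. This is exactly the best worst-case bound for deterministic planners that see the problem only through refinements. In the same model, the algorithm is optimal for each individual finite pattern of recursion, up to a constant depending on the pattern. If $w>1$ and upper bounds are within a factor $\rho$ of lower bounds, a second algorithm needs $O(N^2+N(\rho-1)/(w-1))$ refinements at any rank. Here $N$ bounds both the size of a certificate of exact optimality and the size of a derivation of an optimal plan. This bound is tight when $\rho>w$.

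## 1 Introduction

Suppose a robot must cross a building, and its most promising route passes through a dozen rooms. Furniture blocks one of them. A planner that examines that room first can discard the route at once. A planner that works from the start of the route may compute detailed motions through all the other rooms before it finds the obstruction. The two planners use the same abstraction, and both always work on the plan with the least lower bound. They differ only in which part of that plan they refine.

Angelic semantics [Marthi et al., 2008] attach cost bounds to abstract operators, so that whole families of plans can be discarded together. Vega-Brown and Roy [2018] defined *admissible* abstractions, for which this preserves optimality among all primitive plans. Their main theorem states that if the abstraction is admissible and a feasible plan exists, then approximate angelic A\* returns a plan of cost at most $wc^*$ in finite time. It gives no quantitative bound. Dynamic programming gives a bound polynomial in the number of states [Knuth, 1977; Barrett et al., 2000], but the purpose of an abstraction is to avoid visiting most of those states.

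We measure a planner against the refinements that would have sufficed in hindsight. We call such a set of refinements a certificate, and write $K_w$ for the smallest certificate size (Definition 2). We prove three results for finite admissible abstractions.

1. One algorithm returns a $w$-optimal plan or detects infeasibility after at most $\Phi(K_w)$ refinements, where $\Phi$ depends only on the pattern of recursion in the hierarchy. For the navigation abstraction of Vega-Brown and Roy, $\Phi(K)=K(K+1)/2$. Lower bounds may be zero or inconsistent (Theorem 1).
2. Among deterministic planners that access the problem through refinements, this bound is exactly optimal for every rank and arity. For every fixed finite pattern of recursion it is optimal up to a constant, even against zero-error randomized planners. We also determine which patterns permit a polynomial bound, and of what degree (Theorems 3 and 4).
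3. If $w>1$ and upper bounds are within a constant factor of lower bounds, the pattern of recursion ceases to matter. The cost is then at most quadratic in $K_1$ and the derivation size of an optimal plan (Theorems 2 and 5).

## 2 Problem Formulation

The primitive operators are the edges of a finite directed multigraph on a state set $\mathcal X$, such as a roadmap. Edge costs are nonnegative. A *plan* is a nonempty walk, and its cost is the sum of its edge costs. A *solution* is a plan from the start state $x_s$ to a goal set $X_g\not\ni x_s$. Let $c^*$ be the least cost of a solution, with $c^*=\infty$ if there is none.

Given a finite weight $w\ge1$, a planner must return a solution of cost at most $wc^*$, or report correctly that no solution exists.

## 3 Angelic Semantics

An *operator* $\mathbf a$ is a set of plans. Each edge is a primitive operator, and all other operators are *abstract*. The valuation $V(\mathbf a,x,y)$ is the least cost of a plan in $\mathbf a$ from $x$ to $y$. Each operator carries bounds $\ell(\mathbf a,x,y)$ and $u(\mathbf a,x,y)$ in $[0,\infty]$, which may be stored symbolically. On primitive operators both equal $V$. A *task* is a triple $t=(\mathbf a,x,y)$ with $\ell(t)<\infty$.

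Some abstract tasks may come with a plan, supplied for example by a local planner in a convex region. We write $\bar c(t)$ for the cost of that plan, and set $\bar c(t)=\infty$ if none is supplied. For a primitive task, $\bar c(t)$ is the edge cost. None of our results requires local planners.

A *refinement* of $\mathbf a$ is a nonempty sequence of operators $\mathbf b_1\cdots\mathbf b_n$ whose concatenation is contained in $\mathbf a$. A *derivation* is a finite ordered tree of tasks in which the children of each internal node $(\mathbf a,x_0,x_n)$ are
$$(\mathbf b_1,x_0,x_1),\ \dots,\ (\mathbf b_n,x_{n-1},x_n)$$
for some refinement of $\mathbf a$. Unless we say otherwise, the root is $(\mathrm{Act},x_s,y)$, where $\mathrm{Act}$ is the top-level operator and $y\in X_g$. The root has depth zero. A derivation is *primitive* if all its leaves are primitive, and *reduced* if no task occurs twice on a branch.

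If $T$ is the single node $t$, put $L(T)=\ell(t)$. If $T$ has root $t$ and subtrees $T_1,\dots,T_n$, put
$$L(T)=\max\Big\{\ell(t),\ \sum_i L(T_i)\Big\}.$$
The maximum is the usual pathmax correction for inconsistent bounds [Mérő, 1984]. Let $\bar c(T)$ be the sum of $\bar c$ over the leaves of $T$. When this is finite, the plans at the leaves form a solution of that cost.

## 4 Admissible Abstractions

An abstraction consists of finitely many operators, their bounds, and a finite list of refinements for each abstract operator.

**Definition 1.** An abstraction is *admissible* if

1. $\mathrm{Act}$ contains every solution, and every plan in an operator $\mathbf a$ is spelled by the leaves of a primitive derivation rooted at a task of $\mathbf a$; and
2. $\ell\le V\le u$ everywhere.

This is the definition of Vega-Brown and Roy, with the bounds read pointwise and one requirement made explicit. They ask that each plan in $\mathbf a$ lie in some refinement of $\mathbf a$. Induction on plan length turns this into a finite derivation, provided there is no cycle of single-operator refinements. Some proviso is needed, since no planner can succeed if the only refinement of $\mathrm{Act}$ is $\mathrm{Act}$.

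The tasks of each abstract operator are partitioned in advance into *calls*. A call might hold all tasks of an operator that begin at one state, or all that begin in one symbolic set. *Refining* a call reveals the possible children of its tasks, together with their bounds.

Initially only the root tasks are revealed. A planner may refine any call that contains a revealed task. It has no other access to the problem, and must build its answer from revealed edges and supplied plans. We count the calls it refines, and treat running time in Section 5.3.

### 4.1 Certificates

For a set $E$ of calls, an *$E$-derivation* is a derivation whose internal nodes belong to calls in $E$ and whose abstract leaves do not. These are the most detailed plans visible after refining $E$.

**Definition 2.** A set $C$ of calls is a *$w$-certificate* if every $C$-derivation $T$ with $L(T)\le c^*$ satisfies $\bar c(T)\le wL(T)$.

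Its *size* is $|C|+\sigma(C)$, where $\sigma$ charges for nested reuse of a call. To define it, consider all branches of reduced derivations that have $L\le c^*$ and all internal nodes in calls of $C$. Then $\sigma(C)$ is the largest difference between the number of internal nodes on such a branch and the number of distinct calls among them (zero if there is no such branch).

We write $K_w$ for the least size of a $w$-certificate.

If each call is a single task, then $\sigma=0$. The set of all calls is a $1$-certificate, and its size is at most the number of abstract tasks. Thus $K_w\le K_1<\infty$.

Without local planners, a certificate says that every nonprimitive plan has a lower bound above $c^*$. Ties must therefore be resolved, as they must under the stopping test of angelic A\*. Ignoring ties would reward lucky guesses, which no planner can match even in ordinary graph search.

The next proposition relates certificates to that algorithm. A *grounding* of an operator sequence $\mathbf p$ is a chain of consecutive tasks that starts at $x_s$ and spells $\mathbf p$. Let $\ell_{\mathbf p}(y)$ and $V_{\mathbf p}(y)$ be the least sums of $\ell$ and of $V$ over groundings that end at $y$.

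**Proposition 1.** *Suppose a search in an admissible abstraction generates a set $P$ of operator sequences, including $(\mathrm{Act})$, and stops when each $\mathbf p\in P$ is one of the following:*

- *primitive;*
- *bounded: for every $y\in X_g$, $\ell_{\mathbf p}(y)$ is infinite or exceeds $c^*$;*
- *expanded: at some position, every task occurring there in a grounding that reaches $X_g$ has been refined, and all resulting sequences are in $P$;*
- *dominated: $\mathbf p=\alpha\beta$, and for each $y$ with $\ell_\alpha(y)<\infty$ there is $\alpha'\beta\in P$ with $V_{\alpha'}(y)<\ell_\alpha(y)$.*

*Then the calls it refined form a $1$-certificate.*

In particular, when $\sigma=0$, exact angelic search with strict dominance pruning makes at least $K_1$ refinements, even if an oracle tells it which operator to expand. All proofs are in Appendix A.

### 4.2 Schemas

We describe the pattern of recursion by a *schema*. This is a finite set of types and a finite set of rules $\mathsf A\to\mathsf B_1\cdots\mathsf B_n$ with $n\ge1$. One type is the root. We assume it has a rule and that every type is reachable from it.

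An abstraction *follows* a schema if its abstract operators can be given types so that $\mathrm{Act}$ has the root type and each refinement, with its primitive operators deleted, is empty or matches a rule for the type being refined. A schema places no limit on the number of operators, states, or alternative refinements. Every finite abstraction follows some schema.

A *shape* is a finite tree grown from the root type by the rules. Let $W_\tau(d)$ be the number of leaves that remain when the shape $\tau$ is cut at depth $d$. Define
$$W(d)=\max_\tau W_\tau(d),\qquad \Phi(K)=\sum_{d=0}^{K-1}W(d).$$

The schema of *rank $r$ and arity $k$* has types $1,\dots,r$ and root $r$. Type $i$ may be replaced by any nonempty sequence of at most $k$ types in which none exceeds $i$ and at most one equals $i$.

### 4.3 The Flat and Navigation Abstractions

The flat abstraction for graph search follows the schema $\mathsf A\to\mathsf A$, so $\Phi(K)=K$. Take one call per state, and suppose a solution exists. Then $K_1$ counts the states reachable along paths on which $g+h\le c^*$ throughout. This is the standard benchmark for search with inconsistent heuristics [Helmert et al., 2019].

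In the navigation abstraction of Vega-Brown and Roy, $\mathrm{Act}$ refines to a region crossing, possibly followed by $\mathrm{Act}$. A crossing refines to an edge, possibly followed by the same crossing. The schema is
$$\mathsf A\to\mathsf B\mathsf A,\qquad \mathsf A\to\mathsf B,\qquad \mathsf B\to\mathsf B.$$
Here $W(d)=d+1$ and $\Phi(K)=K(K+1)/2$.

In both examples recursion preserves the end state, so $\sigma=0$ whenever calls fix the start state.

## 5 Algorithms

Both algorithms maintain the set $E$ of refined calls and two values:
$$\lambda(E)=\min\{L(T):T\text{ is an }E\text{-derivation}\},$$
$$\mu(E)=\min\{\bar c(T):\text{all internal nodes of }T\text{ belong to calls in }E\}.$$
An empty minimum is $\infty$. We always have $\lambda(E)\le c^*\le\mu(E)$.

### 5.1 Deepening Angelic Search

Always refining the first abstract operator of the best plan gives no bound in terms of $K_w$. Let $\mathrm{Act}$ refine either to an optimal edge or to a sequence $\mathbf a\mathbf b$ that looks much cheaper. Suppose $\mathbf a$ takes $n$ refinements to resolve, while one refinement shows that $\mathbf b$ is too expensive. Then $K_w\le2$, but the rule makes more than $n$ refinements. The mirror image defeats the rule that always refines the last operator.

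We instead refine every part of the best plan that lies above a slowly increasing depth limit.

**Algorithm 1 (deepening angelic search).** Set $E=\varnothing$. For rounds $j=1,2,\dots$:

1. If $\lambda(E)=\infty$, report that there is no solution.
2. If $\mu(E)\le w\lambda(E)$, return a solution of cost $\mu(E)$.
3. Choose a reduced $E$-derivation $T$ with $L(T)=\lambda(E)$.
4. Refine the calls of all abstract leaves of $T$ at depth less than $j$, and add them to $E$.

The algorithm is told neither the schema nor $K_w$.

**Theorem 1.** *Let a finite admissible abstraction follow a schema with function $\Phi$, and let $w\ge1$. Algorithm 1 returns a solution of cost at most $wc^*$ if a solution exists, and otherwise reports that none does. It stops by round $K_w+1$ and makes at most $\Phi(K_w)$ refinements.*

**Corollary 1.** *For the schema of rank $r$ and arity $k$,*
$$\Phi(K)=\sum_{i=1}^{r}\binom Ki(k-1)^{i-1},$$
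*with the convention $0^0=1$.*

The proof fixes a smallest certificate. Until the algorithm stops, its best plan contains an unrefined call of that certificate. This call can lie deep in the derivation only if the algorithm has already refined much of the certificate, so the depth limit keeps pace with the progress that is needed.

The theorem applies to each roadmap separately. The asymptotic optimality corollary of Vega-Brown and Roy therefore holds for Algorithm 1 as well.

### 5.2 Gap-weighted Angelic Search

Algorithm 1 never consults $u$. When $w>1$, upper bounds identify parts of a plan that cannot conceal much additional cost. Our second algorithm gives those parts proportionally less attention. It also searches separately for a solution with a small derivation.

**Algorithm 2 (gap-weighted angelic search).** Give every call zero credit. Run Algorithm 1 with step 4 replaced by the following steps.

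- (a) For each abstract leaf $z$ of $T$ at depth less than $j/2$, add
$$\gamma(z)=\min\Big\{1,\ \frac{u(z)-\ell(z)}{(w-1)\lambda(E)}\Big\}$$
to the credit of its call. Here $0/0=0$, and $a/0=\infty$ for $a>0$.
- (b) Among the $E$-derivations with at most $j$ abstract nodes, if there are any, let $F$ minimize $L$.
- (c) Refine every unrefined call with credit at least $1$, and the calls of all abstract leaves of $F$. Add these calls to $E$.

For $\rho\ge1$, call a set of abstract operators *$\rho$-tight* if $u\le\rho\ell$ on all their tasks and their refinements use only primitive operators and members of the set. Let $m$ be the least number of abstract nodes in a primitive derivation of an optimal solution, with $m=0$ if there is no solution. Put $N=\max\{K_1,m\}$.

**Theorem 2.** *Let $w>1$. Suppose a finite admissible abstraction follows a schema with function $\Phi$ once the operators in some $\rho$-tight set are regarded as primitive. If that set contains $\mathrm{Act}$, take $\Phi=0$. Then Algorithm 2 returns a solution of cost at most $wc^*$, or correctly reports that none exists, by round $2N+1$. It makes at most*
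$$2\Phi(N)+2N\,\frac{\rho-1}{w-1}+N(2N+1)$$
*refinements.*

The algorithm knows neither $\rho$ nor the tight set, so the bound holds for the most favorable choice of both.

### 5.3 Running Time

**Proposition 2.** *Let $M$ be the number of revealed tasks plus the total length of the revealed refinements. Round $j$ of either algorithm can be carried out in a number of arithmetic operations polynomial in $M$ and $j$, with derivations stored as directed acyclic graphs.*

Consequently, for fixed rank and arity, Algorithm 1 takes a number of operations polynomial in $K_w$, the number of root tasks, and the largest amount of data revealed by one refinement.

## 6 Lower Bounds

Throughout this section, a planner must be correct for the weight $w$ on every admissible abstraction in the class considered, and has only the access described in Section 4. The hard instances are feasible, have strictly positive lower bounds, and use no local planners.

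For a schema, define
$$\Lambda(K)=\max_\tau\sum_{d=0}^{K-1}W_\tau(d).$$
This is the definition of $\Phi$ with the sum and maximum exchanged, so $\Lambda\le\Phi$.

**Theorem 3.** *Fix a schema, a finite $w\ge1$, and $K\ge1$. For every deterministic planner there is an admissible abstraction that follows the schema, has $K_1\le K$ and $m=1$, and forces at least $\Lambda(K)$ refinements. For every zero-error randomized planner there is such an abstraction that forces at least $\Lambda(K)/8$ refinements in expectation.*

To compare $\Lambda$ with $\Phi$, group the types into components under mutual reachability. A schema is *expansive* if some rule has two children in the component of its parent.

For a nonexpansive schema, define a degree $e(Q)$ for each component $Q$, working from the bottom up. It is the maximum of zero and the following values, taken over rules with parent in $Q$ and their children $\mathsf B\notin Q$:
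$$\begin{cases}e(\mathsf B)+1&\text{if the rule has a child in }Q,\\ e(\mathsf B)&\text{otherwise.}\end{cases}$$
Here a type has the degree of its component. Let $e$ be the degree of the root.

**Theorem 4.** *For the navigation schema, and for the schema of any rank and arity, $\Lambda=\Phi$. For every schema, $\Phi(K)=O(\Lambda(K))$. Both functions are $\Theta(K^{e+1})$ if the schema is nonexpansive and $2^{\Theta(K)}$ if it is expansive. The implied constants depend only on the schema.*

Since $K_w\le K_1$, Theorems 1, 3 and 4 show that the formula in Corollary 1 is the exact deterministic minimax number of refinements, for every $w$.

The other two terms of Theorem 2 are also needed.

**Theorem 5.** *Let $\rho>w>1$ and $n\ge1$. For every deterministic planner there are admissible abstractions, in which the set of all abstract operators is $\rho$-tight, such that*

- *(a) $N\le n+1$ and the planner makes at least $n(\rho-1)/(2(w-1))$ refinements;*
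- *(b) $N\le3n$ and the planner makes at least $n^2$ refinements.*

Thus for $\rho>w$ and $N\ge3$, Theorem 2 is optimal among deterministic planners up to a factor that depends only on the schema.

## 7 Related Work

The closest work is that of Vega-Brown and Roy [2018], whose framework we adopt, and of Marthi et al. [2008], on which it builds. Wolfe [2011] combines angelic bounds with reuse of subproblems to find hierarchically optimal plans. Alford et al. [2015] classify the computational complexity of hierarchical planning by the form of recursion. Yousefi et al. [2025] show that recursion can make A\* incomplete even with a perfect heuristic. We know of no earlier bound for hierarchical planning that is stated in terms of the smallest certificate and matched by a lower bound.

Repeatedly refining the best partial derivation is the strategy of AO\* [Martelli and Montanari, 1973]. Our contribution is the rule for choosing its leaves and the analysis of that rule. Polynomial-time solvability in the explicit problem size is known [Knuth, 1977; Barrett et al., 2000]. Felzenszwalb and McAllester [2007] give bottom-up algorithms whose work is bounded by the number of statements with estimated cost at most $c^*$. For flat search, the case $r=1$ of Corollary 1 is the familiar bound on the distinct states expanded by A\* [Dechter and Pearl, 1985].

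Lazy motion planners face a one-level version of our question when choosing an edge to check [Dellin and Srinivasa, 2016]. Haghtalab et al. [2018] show that an omniscient edge selector is optimal, and bound the number of checks in a probabilistic model. Bayer-Zubek and Dietterich [2005] use the gap between upper and lower bounds as a heuristic for choosing leaves in AO\*.

Several ingredients of our proofs come from elsewhere. Querying a candidate witness in order to hit an unknown certificate goes back to Blum and Impagliazzo [1987]. The credit rule is a form of the balancing used for priced queries by Charikar et al. [2002], and our adversaries adapt the standard ones for AND/OR formulas. The growing depth limit is borrowed from iterative deepening [Korf, 1985]. Binomial counts for trees of bounded rank appear in Ehrenfeucht and Haussler [1989], and nonexpansive grammars in Ginsburg and Spanier [1968].

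## 8 Conclusions

For finite admissible abstractions, the number of refinements needed for near-optimal planning is controlled by the smallest certificate and the pattern of recursion. One algorithm attains the best worst-case dependence on the certificate, exactly for each rank and arity and up to a constant for each schema. Accurate upper bounds remove the dependence on recursion when some suboptimality is allowed.

These results do not make certificates small, which remains the job of whoever designs the abstraction. The lower bounds concern access through refinements, and a planner that exploits the geometry of a particular domain may do better. We have not evaluated the algorithms experimentally.

## A Proofs

Call a derivation *cheap* if $L\le c^*$. For a set $C$ of calls, let $T|_C$ be obtained from $T$ by deleting the proper descendants of every node whose call is outside $C$.

A *target* of $T$, relative to $C$, is an abstract leaf of $T|_C$ whose call lies in $C$. Every target is a leaf of $T$. If $T$ has no target, then $T|_C$ is a $C$-derivation.

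**Lemma 1.** *In an admissible abstraction:*

1. *$L(T|_C)\le L(T)$, and the sum of $\ell$ over the leaves of $T$ is at most $L(T)$.*
2. *For a primitive derivation of any task, $L$ equals the cost of the plan it spells.*
3. *$\lambda(E)$ is nondecreasing in $E$ and at most $c^*$. If finite, it is attained by a reduced $E$-derivation.*

*Proof.* Part 1 follows by induction from the definition of $L$.

In a primitive derivation, the plan below a node $t$ belongs to the operator of $t$. It therefore costs at least $\ell(t)$, and part 2 follows by induction.

If $E\subseteq E'$ and $T$ is an $E'$-derivation, then $T|_E$ is an $E$-derivation. This gives monotonicity. If $P$ is a primitive derivation of an optimal solution, then $P|_E$ is a cheap $E$-derivation, so $\lambda(E)\le c^*$.

Finally, if a task occurs twice on a branch, replace the upper subtree by the lower one. Bounds are nonnegative, so $L$ does not increase, and the result is a smaller $E$-derivation. There are finitely many reduced derivations, so the minimum is attained. ∎

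By part 3, any answer given in step 1 or step 2 of either algorithm is correct.

### Proof of Proposition 1

Let $C$ be the set of refined calls. If it is not a $1$-certificate, then by Lemma 1(2) some cheap $C$-derivation $T$ has an abstract leaf.

Define a *witness* to be a sequence $\mathbf p\in P$ together with $C$-derivations $T_1,\dots,T_n$ whose roots ground $\mathbf p$ from $x_s$ to $X_g$. We require that $S=\sum_iL(T_i)\le c^*$, and that either $S<c^*$ or some $T_i$ has an abstract leaf. Then $(\mathrm{Act})$ and $T$ form a witness.

Each $S$ is a finite sum of numbers drawn from a fixed finite nonnegative set. We can therefore choose a witness with least $S$ and, subject to that, fewest nodes. Consider its sequence $\mathbf p$.

- If $\mathbf p$ is primitive, it is a solution of cost less than $c^*$, which is impossible.
- If $\mathbf p$ is bounded, this contradicts the fact that $\ell_{\mathbf p}(y)\le S\le c^*$ at the final state $y$, with $S$ finite.
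- If $\mathbf p$ was expanded at position $i$, the root of $T_i$ belongs to a call in $C$ and so is internal. Replacing $T_i$ by its subtrees gives a witness with no larger $S$ and fewer nodes.
- If $\mathbf p=\alpha\beta$ is dominated, let $y$ be the state between $\alpha$ and $\beta$. Replace the trees for $\alpha$ by primitive derivations attaining $V_{\alpha'}(y)$, each restricted to $C$. This gives a witness with smaller $S$.

Every case is a contradiction. ∎

### Proof of Theorem 1

Fix a $w$-certificate $C$ of size $K=K_w$, and write $\sigma=\sigma(C)$. Consider a round that reaches step 3, and its derivation $T$.

First, $T$ has a target. Otherwise $T|_C$ would be a cheap $C$-derivation with all internal nodes in calls of $E$. We would then have
$$\mu(E)\le\bar c(T|_C)\le wL(T|_C)\le w\lambda(E),$$
and the algorithm would have stopped. Since a target is an abstract leaf of $T$, its call lies in $C\setminus E$.

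Second, the ancestors of a target $z$ all belong to calls in $C\cap E$. The derivation $T|_C$ is reduced and cheap, so the definition of $\sigma$ gives
$$\operatorname{depth}(z)\le|C\cap E|+\sigma.\tag{1}$$

Let $n_j=|C\cap E|$ after $j$ completed rounds. We claim that $n_j\ge j-\sigma$. This holds for $j=0$. Assume it for $j-1$. If $n_{j-1}\ge j-\sigma$, there is nothing to prove. Otherwise $n_{j-1}=j-1-\sigma$, and (1) puts every target at depth at most $j-1$. Step 4 then refines a new call of $C$, which proves the claim.

After $K=|C|+\sigma$ completed rounds we have $C\subseteq E$. No target can then exist, so the algorithm stops by round $K+1$.

Deleting the primitive leaves of $T$ leaves a shape, and every abstract leaf of $T$ is a leaf of that shape. Round $j$ therefore refines at most $W(j-1)$ calls. Summing over $j\le K$ gives $\Phi(K)$. ∎

### Proof of Corollary 1

Put
$$f_r(d)=\sum_{i=0}^{r-1}\binom di(k-1)^i,\qquad f_0=0.$$
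For $r\ge1$ we have $f_r(0)=1$ and $f_r(d)\ge\max\{1,f_{r-1}(d)\}$. Pascal's identity gives
$$f_r(d)=f_r(d-1)+(k-1)f_{r-1}(d-1).$$
By induction on $d$, a tree of depth at most $d$ grown from type $r$ has at most $f_r(d)$ leaves.

Now give each node of type $i>1$ one child of type $i$ and $k-1$ children of type $i-1$, and give each node of type $1$ one child of type $1$. Grown to any given depth, this single shape attains $f_r(d)$ at every $d$ up to that depth. Hence $W=f_r$. The formula follows from $\sum_{d<K}\binom di=\binom K{i+1}$. ∎

### Proof of Theorem 2

Fix a $1$-certificate $C$ of size $K=K_1$, and write $\sigma=\sigma(C)$. Every cheap $C$-derivation satisfies $c^*\le\bar c\le L$, so $\lambda(C)=c^*$. Inequality (1) remains valid for the derivation $T$ chosen in step 3.

*The lower bound becomes sufficient.* We show that after $2K$ completed rounds,
$$w\lambda(E)\ge c^*.\tag{2}$$

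In a given round, let $G$ be the sum of $u(z)-\ell(z)$ over the targets of $T$.

Suppose that $G\le(w-1)\lambda(E)$. Then each target $z$ has $V(z)\le u(z)<\infty$. In $T|_C$, replace each target by a primitive derivation of cost $V(z)$. This raises $L$ by at most $G$. Restricting the result to $C$ gives a $C$-derivation, so
$$c^*=\lambda(C)\le\lambda(E)+G\le w\lambda(E).$$
By monotonicity, (2) holds from this round onward.

We may therefore assume that $G>(w-1)\lambda(E)$ in each of the first $2K$ rounds. In such a round the values $\gamma(z)$ of the targets sum to at least $1$. Indeed, either one of them equals $1$, or $\lambda(E)>0$ and their sum is $G/((w-1)\lambda(E))$.

Give each call of $C$ potential $2$ if it is refined, and potential equal to its credit otherwise. Let $\Psi_j$ be the total after round $j$. Between rounds an unrefined call has credit less than $1$, so $\Psi_j$ is nondecreasing.

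We claim that $\Psi_j\ge j-2\sigma$. This holds for $j=0$. In the inductive step we may assume $\Psi_{j-1}<j-2\sigma$. By (1), every target has depth at most
$$\Psi_{j-1}/2+\sigma<j/2,$$
so every target receives its credit. If the call of some target is refined in this round, its potential rises by more than $1$. Otherwise the added credit raises the total potential by at least $1$. This proves the claim.

It follows that $\Psi_{2K}\ge2|C|$, which forces $C\subseteq E$. Then $\lambda(E)\ge\lambda(C)$, and (2) holds. If $c^*=\infty$, this shows that the algorithm stops by round $2K+1$.

*An optimal solution is found.* Suppose $c^*<\infty$. Let $P$ be a primitive derivation of an optimal solution with $m$ abstract nodes. In every round $j\ge m$, the derivation $P|_E$ is a candidate in step (b), so $F$ exists and is cheap.

If $F$ has no target, then
$$\mu(E)\le\bar c(F|_C)\le L(F|_C)\le c^*.$$
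If $F$ has a target, step (c) refines a new call of $C$. Once $C\subseteq E$, we have $\mu(E)\le\bar c(P|_C)\le c^*$. In either case $\mu(E)=c^*$ by the start of round $m+|C|\le2N$. Together with (2), this shows that the algorithm stops by round $2N+1$.

*Counting refinements.* Deleting the tight and primitive nodes of $T$ leaves a shape or nothing. So in round $j$, the abstract leaves outside the tight set receive total credit at most $W(\lceil j/2\rceil-1)$.

A tight leaf has $u-\ell\le(\rho-1)\ell$. By Lemma 1(1), the tight leaves receive total credit at most $(\rho-1)/(w-1)$. If $\lambda(E)=0$, they receive none.

Each refinement triggered by credit uses at least one unit of it. Over $2N$ rounds there are therefore at most $2\Phi(N)+2N(\rho-1)/(w-1)$ such refinements. The derivations $F$ account for at most $\sum_{j\le2N}j=N(2N+1)$ more. ∎

### Proof of Proposition 2

We use the following result of Knuth [1977]. Suppose each of finitely many rules derives a weight for one item from the weights of at most two items. Suppose each rule's function is nondecreasing in each argument and at least as large as each argument. Then all least derivable weights can be computed in polynomial time, along with an optimal rule for each item that uses only items finalized earlier.

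Take one item for each revealed task. Take one more for each prefix of a revealed refinement and each pair of states occurring in revealed tasks. Prefix items add the weights of consecutive tasks. A primitive or unrefined task has weight $\ell$. A refined task is derived from a complete refinement by taking the maximum with $\ell$. There are polynomially many rules. Knuth's algorithm yields $\lambda(E)$ and a minimizing derivation, which is reduced because of the order of finalization.

To compute $\mu(E)$, allow every revealed task the initial weight $\bar c$ and omit the maximum. To compute $F$, attach to each item a count of abstract nodes, which is at most $j$. Finally, propagating counts downward through the stored graph gives the number of occurrences of each leaf at each depth less than $j$. These counts determine the credits and the calls to refine. ∎

### Proof of Theorem 3

For $K=1$, let $\mathrm{Act}$ refine to a single edge. For $K\ge2$, choose a shape $\tau$ attaining $\Lambda(K)$. We may assume it has depth at most $K-1$ and more than one node, since applying a rule never reduces a width.

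*Construction.* Let $\tau$ have $n$ leaves. Take states $0,\dots,n$, with start $0$ and goal $n$.

If the $i$th leaf $v$ has depth $d_v$, create $K-d_v$ abstract operators of its type, called the *copies* of $v$. Each copy refines to its own edge from $i-1$ to $i$. That edge is either *short*, with cost $1$, or *long*, with cost $wn+2$.

Create one operator for each internal node, with $\mathrm{Act}$ at the root. Its refinements list the children of the node, choosing one copy for each leaf child in every possible way. Also let $\mathrm{Act}$ refine to a direct edge from $0$ to $n$ of cost $wn+1$.

Each operator is the set of plans it derives. It has a single task, with $\ell$ equal to the number of leaves it spans and $u=\infty$. For every choice of short and long edges, the abstraction is admissible and follows the schema.

An internal node contributes $1$ to $\sum_{d<K}W_\tau(d)$, and a leaf $v$ contributes $K-d_v$. There are thus exactly $\Lambda(K)$ abstract operators.

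Suppose all copies of some leaf $v$ are long. Then the direct edge is optimal, so $m=1$. Let $C$ consist of the $d_v$ ancestors of $v$ and its $K-d_v$ copies. Every $C$-derivation other than that of the direct edge contains a long edge. Hence $C$ is a $1$-certificate of size $K$.

*Deterministic planners.* The adversary answers "long" for every copy of a leaf except the last one refined. For that copy it answers "short", unless the copy is the last unrefined operator in the whole instance, in which case it answers "long".

Suppose the planner stops while some operator is unrefined. Then some leaf has an unrefined copy and no revealed short edge, so every solution the planner can assemble costs more than $wn$. However, the answers so far are consistent with every leaf having a short edge, in which case $c^*=n$. The planner is wrong on that instance.

It must therefore refine all $\Lambda(K)$ operators. In the resulting instance, some leaf has only long copies.

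*Randomized planners.* Form a random instance $I$ by making exactly one copy of each leaf short, uniformly and independently. Let $I_v$ be $I$ with the short edge of $v$ made long. Every $I_v$ has $K_1\le K$ and $m=1$.

Assign each internal node to one leaf beneath it. Let $\omega_v$ count the copies of $v$ and the nodes assigned to $v$, so that $\sum_v\omega_v=\Lambda(K)$.

On $I$ the planner must refine every short copy. Let $t_v$ be the step at which it refines the short copy of $v$. Let $Y_v\le\omega_v$ be the number of operators counted by $\omega_v$ that are refined up to and including that step.

All nodes assigned to $v$ are refined before any copy of $v$, and the short copy is uniformly placed in the order in which the copies are tried. Hence $\mathbb E Y_v\ge\omega_v/2$. Also $t_v\ge\sum_{v':\,t_{v'}\le t_v}Y_{v'}$, so
$$\mathbb E\sum_v\omega_vt_v\ \ge\ \tfrac12\,\mathbb E\Big(\sum_vY_v\Big)^2\ \ge\ \Lambda(K)^2/8.$$

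With the same random choices, the planner makes the same first $t_v$ refinements on $I_v$ as on $I$. Choose $v$ with probability $\omega_v/\Lambda(K)$. The expected number of refinements on $I_v$ is at least $\Lambda(K)/8$, and so some fixed instance forces at least this expectation. ∎

### Proof of Theorem 4

The proof of Corollary 1 gives one shape that attains $W(d)$ for all $d<K$, so $\Lambda=\Phi$ for each rank and arity. For navigation, repeated use of $\mathsf A\to\mathsf B\mathsf A$ does the same.

For any schema and any $d<K$, a shape of depth at most $d$ with $W(d)$ leaves shows that
$$\Lambda(K)\ge(K-d)W(d).\tag{3}$$
Let $k$ be the greatest length of a rule.

*Nonexpansive schemas.* We show, by induction over components, that the greatest number of leaves in a tree of depth at most $d$ grown from a type in $Q$ is $\Theta((d+1)^{e(Q)})$.

The nodes of such a tree whose types lie in $Q$ form a single path from the root. Each node of this path except the last has fewer than $k$ other children, all of degree at most $e(Q)-1$. The last node is a leaf, or has at most $k$ children of degree at most $e(Q)$. The upper bound follows from the induction hypothesis.

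The lower bound is trivial if $e(Q)=0$. Otherwise take a rule and a child $\mathsf B$ that attain $e(Q)$. If the rule has no child in $Q$, reach it at bounded depth and grow a widest tree from $\mathsf B$. If it has a child in $Q$, we can return to it after boundedly many steps, and so apply it $\Omega(d)$ times within depth $d/2$. Grow a widest tree of depth $\lfloor d/2\rfloor$ from each resulting $\mathsf B$. Either way we obtain $\Omega(d^{e(Q)})$ leaves.

Thus $\Phi(K)=O(K^{e+1})$. Taking $d=\lfloor K/2\rfloor$ in (3) gives $\Lambda(K)=\Omega(K^{e+1})$.

*Expansive schemas.* Call a type *fertile* if it can reach a rule with two children in the component of its parent. The root is fertile. Let $Z(d)$ be the greatest number of fertile leaves in a shape of depth at most $d$.

There is a constant $p$ such that every fertile type grows two fertile leaves within depth $p$. Hence $Z$ is nondecreasing and $Z(d+p)\ge2Z(d)$. It follows that
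$$Z(s)\le2^{1-(d-s)/p}Z(d)\qquad(s\le d).\tag{4}$$

An infertile type generates only nonexpansive rules. By the first case, there are constants $a$ and $b$ such that its trees of depth less than $t$ have at most $at^b$ leaves.

In a shape of depth at most $d$, each infertile leaf lies in a subtree whose root is an infertile child of a fertile node. There are at most $Z(s)$ fertile nodes at depth $s$. Using (4),
$$W(d)\le Z(d)+\sum_{s<d}kZ(s)\,a(d-s)^b=O(Z(d)).$$
Summing and using (4) again gives $\Phi(K)=O(Z(K-1))$. By (3), $Z(K-1)\le W(K-1)\le\Lambda(K)$. Finally, $2^{\lfloor d/p\rfloor}\le W(d)\le k^d$, so both functions are $2^{\Theta(K)}$. ∎

### Proof of Theorem 5

In both constructions, $\mathrm{Act}$ has one refinement for each of $n$ *routes*, which share only the start and the goal. Each abstract operator is the set of plans it derives and has one task, on which $u=\rho\ell$.

*(a)* Put $\xi=(\rho-1)/(w-1)>1$ and $h=\lceil\xi\rceil-1$. Then $\xi/2\le h<\xi$, so $wh<h+\rho-1$.

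Each route is a sequence of $h$ operators with $\ell=1$, and each of these refines to one edge of cost $1$ or $\rho$. Let $\mathrm{Act}$ have $\ell=h$, and let it also refine to a direct edge whose cost lies strictly between $wh$ and $h+\rho-1$. Every such instance is admissible.

The adversary answers $\rho$ for the last operator refined on each route, and $1$ for all others. If the planner stops with a route unfinished, every solution it can assemble costs more than $wh$, although that route may cost $h$. It must therefore refine all $nh\ge n\xi/2$ route operators.

In the final instance the direct edge is optimal, so $m=1$. The operator $\mathrm{Act}$ and the $n$ operators of cost $\rho$ form a $1$-certificate.

*(b)* Choose $\delta>0$ so small that $\rho+n\delta>w(1+n\delta)$. Let $\mathrm{Act}$ have $\ell=1+n\delta$. Each route consists of one heavy operator followed by $n$ light operators.

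The heavy operator is the first in a chain of $n$ operators with $\ell=1$. Each refines to the next, and the last refines to an edge of cost $1$ or $\rho$. A light operator has $\ell=\delta$ and refines to an edge of cost $\delta$ or $\rho\delta$. Every such instance is admissible.

A route is *good* if all its edges have the lower cost. It is *bad* if its heavy edge and exactly one light edge have the higher cost. A route becomes *decided* when its heavy edge or its last unrevealed light edge is revealed. This requires at least $n$ refinements on that route.

On undecided routes the adversary reveals only light edges of cost $\delta$, which is consistent with the route being either good or bad. It makes the first $n-1$ decided routes bad and the last one good.

If the planner stops with a route undecided, make that route good and all the others bad. The planner can assemble only a bad route, which costs more than $w(1+n\delta)=wc^*$. It must therefore decide every route, using at least $n^2$ refinements.

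In the final instance, take $\mathrm{Act}$, the $2n$ operators of the good route, and the expensive light operator of each bad route. After these are refined, every bad route has a lower bound above $c^*$. They form a $1$-certificate of size $3n$, and $m=2n+1\le3n$. ∎
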